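\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ctr}{\operatorname{ctr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{A single-exponential $1.57$-approximation algorithm\\ for hard-capacitated $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-capacitated $k$-means (HCKM) asks for a partition of $n$ points of $\mathbb{R}^d$ into $k$ clusters of at most $u$ points each, with the least total squared distance to the centroids. Xu, M\"ohring, Xu, Zhang and Zou obtained the ratio $69+\eps$ in time $2^{O(k\log k)}n^{O(1)}$. The ratio $1+\eps$ is also known, but to our knowledge the time bound of every published HCKM algorithm with ratio below $2$ in arbitrary dimension contains a factor $k^{\Omega(k)}$. We give a randomized algorithm with ratio $(3+e^{-2})/2+\eps<1.568+\eps$ and running time $2^{O_\eps(k)}(nd)^{O(1)}$. It exceeds neither the capacity nor the number of clusters.

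\medskip\noindent\emph{Keywords:} capacitated clustering, $k$-means, FPT approximation, single-exponential time.
\end{abstract}

\section{Introduction}

In the $k$-means problem (KM), a set $X$ of $n$ points in $\mathbb{R}^d$ has to be divided into $k$ clusters, and each point pays its squared distance to the centroid of its cluster. The problem is APX-hard when $d$ is unbounded \cite{acks}. Local search gives a constant ratio in polynomial time \cite{kanungo}, and the best such ratio we know of is $3+\ln2+\eps$ \cite{anand}. With $k$ as a parameter, the ratio $1+\eps$ is reached in time $2^{\tilde O(k/\eps)}+O(ndk)$ \cite{fms}. Karthik and Minzer \cite{km} show under Almost ETH that this exponent cannot be lowered to $(k/\eps)^{1-\Omega(1)}$.

Hard-capacitated $k$-means (HCKM) allows at most $u$ points in a cluster. A point may then have to pass over its nearest center, and a small overload in one place may have to be carried a long way. In low dimension, Cohen-Addad \cite{ca} gives a quasi-polynomial approximation scheme, and Cheng, Mo and Ding \cite{cmd} give a constant ratio in polynomial time with $(1+\eps)k$ centers.

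In arbitrary dimension, the constant ratios that respect both constraints come from FPT algorithms. Following the work of Adamczyk et al.\ \cite{adamczyk} on capacitated $k$-median, Xu et al.\ \cite{xu} prove the ratio $69+\eps$ in time $2^{O(k\log k)}n^{O(1)}$. They enumerate multisets of $k$ out of $O_\eps(k)$ locations, so a closer count of their algorithm gives a single-exponential bound for that ratio. The ratio $1+\eps$ follows from the constrained clustering algorithms of Ding and Xu \cite{dx} and of Bhattacharya, Jaiswal and Kumar \cite{bjk}, the latter in time $2^{\tilde O(k/\eps)}(nd)^{O(1)}$. Further schemes are due to Cohen-Addad and Li \cite{cl} and to Bhore, Gadekar and Inamdar \cite{bgi}. For fixed $\eps$, the time bounds of all these schemes are $k^{\Omega(k)}$. For sampling algorithms the reason is simple. One random point of a cluster is a $2$-approximate center in expectation \cite{iki}. A better center is an average of several sample points, and guessing which sample points belong together takes $\Omega(k\log k)$ bits.

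\medskip\noindent\textbf{Our contribution.}
We obtain the ratio $(3+e^{-2})/2+\eps$ for HCKM in time $2^{O_\eps(k)}(nd)^{O(1)}$ (Theorem~\ref{main}). This has three consequences. (1) Both the ratio and the stated time bound of \cite{xu} improve, and the degree of the polynomial does not depend on $\eps$. (2) A ratio below $2$ does not require the factor $k^{\Omega(k)}$ of the approximation schemes. (3) The ratio $1.57$ is reached in polynomial time for all $k=O(\log n)$, whereas the bounds of the schemes are polynomial only for $k=O(\log n/\log\log n)$. We do not reach the ratio $1+\eps$ in single-exponential time. Our algorithm is randomized, and its dependence on $\eps$ is far too large for practical use.

The algorithm guesses one anchor point per cluster and lets a convex program propose better centers. When each cluster draws a proposal independently, it keeps a fraction $e^{-\tau}$ of the points it asks for, with $\tau$ uniform in $[0,1]$. This recovers a fraction $\E e^{-2\tau}=(1-e^{-2})/2$ of the gap between the ratios $2$ and $1$. The main difficulty is to keep the capacities exact. We show that either the loads are concentrated, or $O_\eps(k)$ further guessed bits strengthen the program, and that the second case occurs only $O_\eps(1)$ times.

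Several tools are borrowed. The initial sample uses $D^2$-sampling \cite{av} in the manner of \cite{bjk,gjk}. Guessing a leader per cluster as a fallback comes from Cohen-Addad et al.\ \cite{cgkll}. Conflicts between clusters are settled by a fractional form of the random-order contention resolution rule of Lee and Singla \cite{ls}. Strengthening a relaxation when rounding fails is in the spirit of Li \cite{li}, and passing remainders between neighbouring groups follows Khuller and Sussmann \cite{ks}.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:ana} bounds first its running time and then its ratio.

\section{FPT Algorithm}\label{sec:alg}

An instance consists of a multiset $X$ of $n$ rational points in $\mathbb{R}^d$ and positive integers $k\le n$ and $u$ with $ku\ge n$. A \emph{mass} is a nonnegative vector $a$ indexed by finitely many points, usually those of $X$. We identify a set with its indicator vector, and write
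\[
|a|=\sum_x a_x,\qquad \ctr(a)=\frac1{|a|}\sum_x a_xx,\qquad \cost(a,c)=\sum_x a_x\|x-c\|^2 .
\]
HCKM minimizes $\sum_i\cost(X_i,\ctr(X_i))$ over partitions $X_1,\dots,X_k$ of $X$ with $|X_i|\le u$. Let $\OPT$ be the minimum. We often use
\begin{align}
\cost(a,c)&=\cost(a,\ctr(a))+|a|\,\|\ctr(a)-c\|^2,\label{eq:ctr}\\
\|x-c'\|^2&\le(1+\eps)\|x-c\|^2+(1+1/\eps)\|c-c'\|^2.\label{eq:tri}
\end{align}
A \emph{fractional solution} consists of centers $c_1,\dots,c_k$ and masses $a_1+\dots+a_k=X$ with loads $|a_i|\le u$. Its cost is $\sum_i\cost(a_i,c_i)$. As in \cite{xu}, it is enough to find the centers of a good fractional solution.

\begin{lemma}\label{flow}
Given $k$ centers, one can compute in polynomial time a feasible partition that costs no more than any fractional solution with these centers.
\end{lemma}
\begin{proof}
The assignment problem is a transportation problem with integral supplies and capacities, so it has an integral optimum. By \eqref{eq:ctr}, moving to the centroids does not increase the cost.
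\end{proof}

We assume that $\eps$ is rational and below a small absolute constant. The notation $O(\cdot)$ hides absolute constants, and $O_\eps(\cdot)$ hides functions of $\eps$. Put
\[
\gamma=\frac{1-e^{-2}}2,\qquad q=\lceil 8/\eps^2\rceil,\qquad B=2^{\lceil (q+1)^2/\eps^2\rceil},\qquad s=\lceil B^2/\eps^4\rceil .
\]
A last rational constant $\delta>0$ is chosen sufficiently small in terms of these.

The case $\OPT=0$ is recognized and solved by counting the copies of each point. Otherwise, $\OPT$ is between $1/2$ and $n$ times the largest squared distance inside an optimal cluster. By trying $O(n^2\log n)$ values we may therefore assume that we know $\Lambda\in[\OPT,2\OPT]$. Put $W=B^2\Lambda$.

Fix an optimal partition into nonempty clusters $X_1^*,\dots,X_k^*$ with centroids $\mu_i$. The algorithm runs independent trials. A trial \emph{guesses} some facts about this partition by choosing at random among the possibilities. We describe a trial whose guesses are right, and count the possibilities in Section~\ref{sec:time}.

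\paragraph{The sample.}
Compute a set $S$ of at most $k$ centers that is a constant-factor approximation for KM \cite{kanungo}. Let $\Delta(x)$ be the distance from $x$ to $S$, and define
\[
w_i=\cost(X_i^*,\mu_i)+\sum_{x\in X_i^*}\Delta(x)^2+\frac\Lambda k,\qquad r_i^2=\frac{w_i}{|X_i^*|}.
\]
Then $\sum_iw_i=O(\Lambda)$. Sample each $x\in X$ independently with probability $\min\{1,qk\Delta(x)^2/(\eps^2\Lambda)\}$, and let $Y$ be the union of $S$ and the sample.

\begin{lemma}\label{sample}
With probability $2^{-O_\eps(k)}$ the following holds. We have $|Y|=O_\eps(k)$, and for each $i$ there are $y_{i1},\dots,y_{iq}\in Y$ within distance $(q+1)r_i$ of $\mu_i$, with average $\bar y_i$, such that
\[
\cost(X_i^*,y_{i1})\le2\cost(X_i^*,\mu_i)+O(\eps w_i),\qquad
\cost(X_i^*,\bar y_i)\le\cost(X_i^*,\mu_i)+O(\eps w_i).
\]
\end{lemma}
\begin{proof}
Draw $x_1,\dots,x_q$ independently and uniformly from $X_i^*$, and apply Markov's inequality three times. With probability at least $\eps/2$, we have $|X_i^*|\,\|x_1-\mu_i\|^2\le(1+\eps)\cost(X_i^*,\mu_i)$. The average is farther than $\sqrt\eps\,r_i$ from $\mu_i$ with probability at most $1/(q\eps)\le\eps/8$. Some point is farther than $qr_i$ from $\mu_i$ with probability at most $1/q\le\eps/8$. So the tuple satisfies all three bounds with probability at least $\eps/4$. In that case, replace each of its points with $\Delta(x)\le\eps r_i$ by the nearest point of $S$. By \eqref{eq:ctr} and \eqref{eq:tri}, the new tuple has the required distances and costs.

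A point of $X_i^*$ with $\Delta(x)>\eps r_i$ is sampled with probability at least $\min\{1,q/|X_i^*|\}$. In a sequence of $\mathrm{Poisson}(q)$ uniform draws, the points of $X_i^*$ occur independently with probability $1-e^{-q/|X_i^*|}$, which is smaller. We can thus couple the two so that $Y$ contains every such point that is drawn. Hence a suitable tuple exists with probability at least $p_0=(\eps/4)\Pr[\mathrm{Poisson}(q)=q]$. With probability at least $p_0/2$ it exists and at most $2qkw_i/(p_0\eps^2\Lambda)$ points of $X_i^*$ are sampled. These events concern only $S$ and the sample inside $X_i^*$, so they are independent for different $i$.
\end{proof}

\paragraph{Levels.}
Guess a shift $\omega\in\{0,\dots,\log_2B-1\}$ and put $R_h=2^\omega B^h$ for $h\in\mathbb Z$. A point $x$ has \emph{level} $h$ if $R_{h-1}<\Delta(x)\le R_h$. Points with $\Delta(x)=0$ have no level. Cluster $i$ has level $h$ if $R_{h-1}<(q+1)r_i\le R_h$. For any object of level $h$ we write $R(\cdot)=R_h$. The \emph{weight} of an amount of mass at level $h$ is that amount times $R_h^2$. A point $x\in X_i^*$ is \emph{near} if $\max\{\Delta(x),\|x-\mu_i\|\}\le R(i)$, and \emph{far} otherwise.

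For a uniformly random shift, each power of two is one of the $R_h$ with probability $1/\log_2B$. So for $r>0$, the square of the largest $R_h<r$ has expectation $O(r^2/\log_2B)$. Apply this to $\Delta(x)$, to $(q+1)r_i$, and to $\max\{\Delta(x),\|x-\mu_i\|\}$. It follows that some shift satisfies
\begin{equation}\label{eq:shift}
\sum_{x:\Delta(x)>0}\frac{R(x)^2}{B^2}+\sum_i|X_i^*|\frac{R(i)^2}{B^2}+\sum_i\ \sum_{x\in X_i^*\text{ far}}R(i)^2=O(\eps^2\Lambda).
\end{equation}
This is the shift to be guessed. There may be many levels, but the next lemma bounds the number of relevant locations over all of them together.

\begin{lemma}\label{nets}
For a finite set $Z$ one can compute nets $Z_h\subseteq Z$, $h\in\mathbb Z$, such that every point of $Z$ is within $R_{h-1}$ of $Z_h$. For each $A\ge1$, only $O(|Z|\log 2A)$ pairs $(h,y)$ with $y\in Z_h$ have another point of $Z_h$ within $AR_h$ of $y$.
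\end{lemma}
\begin{proof}
Order $Z$ by farthest-first traversal \cite{gonzalez}. Let $Z_h$ consist of the points at distance more than $R_{h-1}$ from all their predecessors. It is a prefix of the order, it covers $Z$ within $R_{h-1}$, and it contains $Z_{h+1}$. Take $m=O(\log2A)$ with $R_{h+m-1}\ge2AR_h$. If a counted point $y$ lies in $Z_{h+m}$, then its neighbour lies in $Z_h\setminus Z_{h+m}$, and no two such points share a neighbour. Level $h$ thus contributes at most $2|Z_h\setminus Z_{h+m}|$ pairs. Each point lies in at most $m$ of these differences.
\end{proof}

\paragraph{Anchors and groups.}
A \emph{site} of level $h$ is a point of $Y_h$ that has another point of $Y_h$ within $4R_h$. Sites of different levels count as different. Their number $N_0$ is $O_\eps(k)$.

For a cluster $i$ of level $h$, move each of $y_{i1},\dots,y_{iq}$ to its nearest point of $Y_h$. Call the first resulting point the \emph{anchor} $z_i$, and let $c_i^*$ be the average of the $q$ resulting points. All of them are within $R_h+R_{h-1}$ of $\mu_i$. If they coincide, then $z_i=c_i^*\in Y$, and we call the cluster \emph{frozen}. Otherwise all of them are sites. In that case let $n_i$ be the number of sites of level $h$ within $4R_h$ of $z_i$, and let $\mathcal C_i$ be the set of averages of $q$ of these sites, with repetition. Thus $c_i^*\in\mathcal C_i$ and $|\mathcal C_i|\le n_i^q$.

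Guess the multiset of anchors, as points of $Y$ for the frozen clusters and as sites for the others. All capacities are equal, so we may number the optimal clusters to match the guessed list.

At each level $h$, divide the clusters that are not frozen into \emph{groups} as follows. Take an ungrouped cluster $i$ with the largest $n_i$. Its anchor is the \emph{head} of a new group, formed by all ungrouped clusters of level $h$ whose anchors are within $8R_h$ of $z_i$. Repeat until no cluster is left. For every cluster in a group of fewer than $s$ clusters, guess $c_i^*$, reset $z_i=c_i^*$, and declare the cluster frozen. These groups are discarded, and the remaining clusters are \emph{active}. Lemma~\ref{sample}, \eqref{eq:tri} and \eqref{eq:shift} give
\begin{equation}\label{eq:anchors}
\sum_i\cost(X_i^*,c_i^*)\le\OPT+O(\eps\Lambda),\qquad \sum_i\cost(X_i^*,z_i)\le2\OPT+O(\eps\Lambda)\le3\Lambda .
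\end{equation}

For each active $i$, guess whether it is \emph{large}, meaning $|X_i^*|>u/10$, or \emph{small}. Also guess its \emph{core size} $m_i$. This is $1-10/B^2$ times the number of its near points, rounded down to a multiple of $\eps^2\Lambda/(kR(i)^2)$.

\paragraph{Bundles.}
Further knowledge about the optimum is stored in bundles. A bundle stands for a mass whose centroid is roughly known, although its points and its owners may not be.

\begin{definition}
A \emph{bundle} $j$ has a level, a location $g_j\in\mathbb R^d$, a size $M_j\ge0$, and a reserved amount $f_{ij}\ge0$ for each active cluster $i$ of its level. A \emph{witness} for a family of bundles is a decomposition
\[
X_i^*=L_i^*+A_i+\sum_jK_{ij}
\]
of each active cluster into a residue, a loose part, and pieces indexed by the bundles of its level, with the following properties.
\begin{enumerate}
\item[(W1)] The loose part and the pieces are supported on near points and have total mass $m_i$. All points of $A_i$ have the level of $i$.
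\item[(W2)] If $K_{ij}\ne0$, then $\|\ctr(K_{ij})-g_j\|\le2R(j)/B$.
\item[(W3)] We have $f_{ij}\le|K_{ij}|$. The slacks $M_j-\sum_i(|K_{ij}|-f_{ij})$ are nonnegative and have total weight at most $\eps^2\Lambda$.
\end{enumerate}
For a frozen cluster we put $L_i^*=X_i^*$.
\end{definition}

Initially there is one bundle at each site, and nothing is reserved. To construct its witness, let $i$ be active of level $h$. Take the uniform mass of total $m_i$ on its near points, and let $L_i^*$ be the rest of the cluster. The part of this uniform mass on points of level $h$ is $A_i$. Any other near point has $\Delta(x)\le R_{h-1}$, so it is within $2R_{h-1}$ of some $y\in Y_h$. Since $\|y-z_i\|\le4R_h$ and $z_i$ is a site, $y$ is a site. We put the mass at $x$ into the piece for the bundle at $y$. The size $M_j$, which is guessed, is $\sum_i|K_{ij}|$ rounded up to a multiple of $\eps^2\Lambda/(N_0R(j)^2)$. Properties (W1)--(W3) follow.

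The residues never change afterwards. By \eqref{eq:shift} and the choice of $m_i$, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:res}
\sum_{i\text{ active}}R(i)^2|L_i^*|\le C_0\eps^2\Lambda,\qquad\text{and}\qquad |L_i^*|\ge u/B^2\ \text{ for large }i .
\end{equation}

\paragraph{The relaxation.}
A \emph{resource} is a bundle, or a point of $X$ that has a level. For a point $x$ put $g_x=x$, $M_x=1$ and $f_{ix}=0$. From now on $j$ ranges over all resources unless stated otherwise. By \eqref{eq:shift} and (W3),
\begin{equation}\label{eq:W}
\sum_jR(j)^2M_j\le W,\qquad\sum_iR(i)^2|X_i^*|\le W .
\end{equation}
For active $i$ put $\ell_i=m_i-\sum_jf_{ij}$.

The polytope $\mathcal P$ has the following nonnegative variables. Every cluster has a residue $L_i$, and every bundle has a \emph{content} $b_j$. Both are masses on $X$. For active $i$ and $c\in\mathcal C_i$, the variable $\lambda_{ic}$ is the probability of proposing the center $c$, and $p_{icj}/\lambda_{ic}$ is the fraction of resource $j$ requested with it. Write $p_{ij}=\sum_cp_{icj}$ and $a_j=\sum_ip_{ij}$, with $a_x=0$ if $x$ has no level. The constraints are as follows.
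\begin{enumerate}
\item[(P1)] $\sum_c\lambda_{ic}=1$, $p_{icj}\le\lambda_{ic}$, $\sum_jM_jp_{icj}=\ell_i\lambda_{ic}$ and $a_j\le1$. Also $p_{icj}=0$ unless $i$ and $j$ have the same level and $\|g_j-z_i\|\le4R(i)$.
\item[(P2)] $a_x+\sum_iL_{ix}+\sum_{j\text{ bundle}}b_{jx}=1$ for every $x\in X$.
\item[(P3)] For each bundle, $|b_j|=\sum_if_{ij}+M_ja_j$. Also $b_{jx}=0$ unless $\Delta(x)\le R(j)$ and $\|x-g_j\|\le3R(j)$.
\item[(P4)] $|L_i|\le u$ for frozen $i$; $m_i+|L_i|\le u/10$ for small $i$; and $u/B^2\le|L_i|\le u-m_i$ for large $i$. Also $L_{ix}=0$ if $\|x-z_i\|^2>3\Lambda$.
\item[(P5)] $\sum_{i\text{ active}}R(i)^2|L_i|\le C_0\eps^2\Lambda$ and $\sum_{j\text{ bundle}}R(j)^2M_j(1-a_j)\le\eps^2\Lambda$.
\end{enumerate}

A witness defines a point $v^*$ as follows. Put $\lambda_{ic_i^*}=1$, $L_i=L_i^*$, $b_j=\sum_iK_{ij}$ and $p^*_{ix}=A_{ix}$. For a bundle put $p^*_{ij}=(|K_{ij}|-f_{ij})/M_j$, or $0$ if $M_j=0$. Near points of cluster $i$ are within $R(i)$ of $\mu_i$ and within $3R(i)$ of $z_i$. With (W2), this gives the distance conditions in (P1) and (P3). The other constraints follow from (W1), (W3), \eqref{eq:anchors} and \eqref{eq:res}. Hence $v^*\in\mathcal P$.

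For a bundle $j$ let
\[
\beta_j(b)=\cost(b,g_j)+\eps^{-1}|b|\,\|\ctr(b)-g_j\|^2,\qquad\beta_j(0)=0 .
\]
The last term equals $\eps^{-1}\|\sum_xb_x(x-g_j)\|^2/|b|$. So $\beta_j$ is convex and positively homogeneous, and therefore subadditive. The objective is the convex function
\[
\Phi=\sum_i\cost(L_i,z_i)+\sum_{j\text{ bundle}}\beta_j(b_j)+\sum_{i,c,j}(f_{ij}\lambda_{ic}+M_jp_{icj})\bigl(\gamma\|g_j-c\|^2+(1-\gamma)\|g_j-z_i\|^2\bigr).
\]

\paragraph{Tests.}
Rounding a point $v\in\mathcal P$ can fail if one request takes a large part of a mass that another cluster relies on. We list these masses and call them the \emph{tests} of $v$. Call $x$ \emph{contested} if $a_x>0$, and let $Z_h$ be the nets of Lemma~\ref{nets} for the set of all anchors. The tests of level $h$ are the nonzero masses below, each restricted to the contested points of level $h$.
\begin{enumerate}
\item[(T1)] For each active $i$ of level $h$, the mass $(p_{ix})_x$.
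\item[(T2)] For each bundle $j$ of level $h$, the content $b_j$.
\item[(T3)] For each $y\in Z_h$, the mass $\sum_iL_i$ restricted to the points within $R_h/\eps$ of $y$. The sum is over all clusters whose anchor has $y$ as its nearest point in $Z_h$, with ties broken in a fixed way.
\end{enumerate}
By (P2), the tests add up to at most $1$ at every point. Let $N$ be $k$ plus the number of tests. For a test $t$ put $W_t=R(t)^2|t|$ and $\theta_t=\delta(\Lambda/N)\lceil NW_t/\Lambda\rceil$. Then
\begin{equation}\label{eq:theta}
\theta_t\ge\delta W_t,\qquad\sum_tW_t\le W,\qquad\sum_t\theta_t\le2\delta W .
\end{equation}
The point $v$ defines a convex penalty on the points $v'\in\mathcal P$, whose coordinates we mark with primes:
\[
\Psi_v(v')=\sum_t\sum_{i,c}\Bigl(R(t)^2\sum_xt_xp'_{icx}-\theta_t\lambda'_{ic}\Bigr)_+\ +\sum_{j\text{ bundle}}\ \sum_{i:\,p_{ij}\ge\delta}R(j)^2M_jp'_{ij}.
\]
Put $F_v=\Phi+\delta^{-1/2}\Psi_v$. We call $v$ \emph{good} if $F_v(v)\le F_v(v^*)+2\eps\Lambda$. Lemma~\ref{descent} finds a good point without knowing $v^*$.

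\paragraph{Refinement.}
If $\Psi_v(v^*)>2\delta W$, the trial changes the bundles in two ways.
\begin{enumerate}
\item[(a)] For every bundle $j$ and every $i$ with $p_{ij}\ge\delta$, it guesses $\lfloor p^*_{ij}/\delta^2\rfloor$. Simultaneously for all these pairs, it moves the amount $\lfloor p^*_{ij}/\delta^2\rfloor\delta^2M_j$ from $M_j$ to $f_{ij}$.
\item[(b)] For a test $t$ let $o_{ti}=R(t)^2\sum_xt_xA_{ix}$. For every $t$, the trial guesses $\sum_i\lfloor o_{ti}/\theta_t\rfloor$ and creates this many new bundles at the level of $t$. Each has size $\theta_t/R(t)^2$ and no reservations. Its location is the average of $B^2$ fresh independent draws from the distribution $t/|t|$.
\end{enumerate}

\paragraph{Rounding.}
If $\Psi_v(v^*)\le2\delta W$, the trial rounds $v$ in four steps.

\smallskip\noindent\emph{Step 1: requests and centers.}
Independently for each active $i$, draw $c_i$ from the distribution $(\lambda_{ic})_c$ and an independent time $\tau_i$ uniformly from $[0,1]$. Put $\alpha_i=e^{-\tau_i}$ and $\sigma=\E\alpha_i=1-1/e$. Define
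\begin{gather*}
P_{ij}=p_{ic_ij}/\lambda_{ic_i},\qquad C_{ij}=P_{ij}e^{-\tau_ip_{ij}},\\
T_{ij}=e^{-\tau_i(1-a_j)}\,C_{ij}\prod_{l:\tau_l<\tau_i}(1-C_{lj}),\qquad
\rho_j=\frac{1-\sum_iT_{ij}}{1-\sigma a_j}.
\end{gather*}
Here $P_{ij}$ is the request, $T_{ij}$ is the part granted, and $\rho_j$ measures what is left of resource $j$. Call $i$ \emph{tight} if it is large and $\ell_i\ge u/B^2$. Put
\[
V_i=\begin{cases}1-\ell_i^{-1}\sum_jM_jT_{ij}&\text{if $i$ is tight,}\\ 1-\alpha_i&\text{otherwise,}\end{cases}
\qquad Q_{ij}=T_{ij}+V_i\,p_{ij}\,\rho_j .
\]
So a cluster fills the vacant fraction $V_i$ from what is left, in proportion to its average request. Let $\nu_i$ be the mass that places $f_{ij}+M_jp_{ij}$ at $g_j$ for each $j$. Let $\bar z_i=\ctr(\nu_i)$, or $\bar z_i=z_i$ if $m_i=0$. The center of cluster $i$ is
\[
\hat c_i=\alpha_ic_i+(1-\alpha_i)\bar z_i ,
\]
which is within $4R(i)$ of $z_i$ by convexity. For frozen clusters, $\hat c_i=z_i$.

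\smallskip\noindent\emph{Step 2: residues and contents.}
For a test $t$ of type (T2) or (T3), write $t\rho=(t_x\rho_x)_x$. Choose a mass $\tilde t$ that lies coordinatewise between $t$ and $t\rho$, with
\[
|\tilde t|=|t|,\qquad\|\tilde t-t\rho\|_1=\bigl||t\rho|-|t|\bigr| .
\]
If $|t\rho|>|t|$, this is done by lowering coordinates of $t\rho$ that exceed those of $t$. The other case is symmetric. For type (T2), replace $t$ by $\tilde t$ inside the content. For type (T3), replace the contribution of each residue to $t$ by the multiple of $\tilde t$ with the same total. The new contents $\tilde b_j$ and residues $\tilde L_i$ have the same totals as before.

\smallskip\noindent\emph{Step 3: a partial solution.}
The \emph{supply} of a point is $\kappa_x=1-\sum_i\tilde L_{ix}-\sum_{j\text{ bundle}}\tilde b_{jx}$, and that of a bundle is $\kappa_j=a_j$. Scale down each column of $Q$, only as far as needed, so that $\sum_iQ_{ij}\le\kappa_j$. Then scale down each large row, only as far as needed, so that $\sum_jM_jQ_{ij}\le\ell_i$. Call the result $\tilde Q$. Every cluster receives $\tilde L_i$. An active cluster also receives $\tilde Q_{ix}$ of each point $x$ and, for each bundle $j$, the multiple of $\tilde b_j$ with total $f_{ij}+M_j\tilde Q_{ij}$. The amount $M_j(\kappa_j-\sum_i\tilde Q_{ij})$ of resource $j$ stays \emph{unassigned}. Its weight is measured at the level of $j$.

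\smallskip\noindent\emph{Step 4: repair.}
Move some centers between groups so that the unassigned mass fits. The procedure is given in the proof of Lemma~\ref{repair}.

\medskip
Algorithm~\ref{alg} collects these steps. A trial is abandoned if it meets an undefined operation or exceeds the time bound of Lemma~\ref{time}.

\begin{algorithm}[ht]
\caption{Single-exponential approximation for HCKM}\label{alg}
\begin{algorithmic}[1]
\Require $X$, $k$, $u$ and $\eps$, with $ku\ge n$ and $\OPT>0$
\Ensure a feasible partition of $X$
\State record an arbitrary feasible partition
\For{each candidate $\Lambda$ and each of $2^{O_\eps(k)}$ independent trials}
 \State sample $Y$; guess the shift, the anchors, the large clusters and the core sizes
 \State guess the sizes of the initial bundles
 \For{at most $\lfloor2/\delta\rfloor+1$ rounds}
  \State select $v\in\mathcal P$ by Lemma~\ref{descent}, and guess whether $\Psi_v(v^*)>2\delta W$
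  \State if so, refine the bundles; otherwise leave the loop
 \EndFor
 \State round $v$, apply Lemma~\ref{flow} to the $k$ resulting centers, and record the partition
\EndFor
\State \Return the cheapest recorded partition
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:ana}

We first show that $2^{O_\eps(k)}$ trials suffice for one of them to guess everything correctly. We then bound the cost of such a trial. For simplicity we count real arithmetic in the rounding, including exponentials and uniform random numbers, at unit cost.

\subsection{Running-time Analysis}\label{sec:time}

The loss $F_v$ depends on the point $v$ that we are looking for. An online algorithm removes this circularity.

\begin{lemma}\label{descent}
Suppose that there are $O_\eps(k)$ bundles and that they have a witness. In time $2^{O_\eps(k)}(nd)^{O(1)}$ one can select a point of $\mathcal P$ that is good with probability $\Omega_\eps(1)$.
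\end{lemma}
\begin{proof}
We use the guarantee of projected online gradient descent \cite{zinkevich}. Suppose that a convex set has diameter at most $D$ and that the convex losses have subgradients of norm at most $G$. After $I$ steps of size $D/(G\sqrt I)$, the average loss of the iterates exceeds that of any fixed point by at most $DG/\sqrt I$. This holds for every sequence of losses, so a loss may depend on the current iterate. At the iterate $v$ we use the loss $F_v$.

The polytope has $J=(O_\eps(k))^{q+1}n$ variables, all in $[0,1]$. Every partial derivative of $F_v$ is $O_\eps(\Lambda)$ in absolute value. For the residues this follows from (P4). For $\lambda$ and $p$ it follows from \eqref{eq:W} and \eqref{eq:theta}. For a content, (P3) gives the bound $O(R(j)^2/\eps)$. Here $R(j)^2\le W$, unless the level of $j$ has no active cluster, in which case $b_j=0$ and we omit these variables. Thus $I=O_\eps(J^2)$ steps make the average of $F_v(v)-F_v(v^*)$ over the iterates at most $\eps\Lambda$.

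Each term of this average is at least $-F_v(v^*)$. By \eqref{eq:anchors} and \eqref{eq:W}, we have $\Phi(v^*)=O(W/\eps)$ and $\Psi_v(v^*)\le W$, so $F_v(v^*)=O_\eps(\Lambda)$. By Markov's inequality, a uniformly random iterate is good with probability $\Omega_\eps(1)$.

Each projection is a convex quadratic program and takes polynomial time \cite{ktk}. Rounding the point to be projected to polynomially many bits keeps the numbers short and changes the regret by an exponentially small multiple of $\Lambda$.
\end{proof}

\begin{lemma}\label{refine}
Suppose that there are $N_b$ bundles, that they have a witness, and that $\Psi_v(v^*)>2\delta W$. With probability $2^{-O_\eps(k+N_b)}$, the refinement yields $O_\eps(k+N_b)$ bundles with a witness for which
\[
\Gamma=\sum_{j\text{ bundle}}\sum_iR(j)^2\bigl(|K_{ij}|+f_{ij}\bigr)
\]
has increased by at least $\delta W$.
\end{lemma}
\begin{proof}
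We first count the tests. There are at most $k+N_b$ of types (T1) and (T2). If $y\in Z_h$ gives a test of type (T3), then $y$ is within $(4+1/\eps)R_h$ of the anchor of an active cluster of level $h$. Either $y$ is the nearest net point of that anchor, which accounts for at most $k$ pairs $(h,y)$, or another point of $Z_h$ lies within $(5+1/\eps)R_h$ of $y$. Lemma~\ref{nets} gives $N=O_\eps(k)+N_b$.

In part (a), each bundle occurs in at most $1/\delta$ pairs, and each guess has at most $1+\delta^{-2}$ values. The slacks do not change, and $f_{ij}\le|K_{ij}|$ still holds. Rounding down loses at most $\delta M_j$ per bundle. So $\Gamma$ grows by at least the second sum in $\Psi_v(v^*)$ minus $\delta W$.

In part (b), $\sum_io_{ti}\le W_t$, so each guessed number is at most $1/\delta$. For each $t$ and $i$ with $o_{ti}\ge\theta_t$, remove from $A_i$ exactly $\lfloor o_{ti}/\theta_t\rfloor$ copies of the mass
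\[
K=(\theta_t/o_{ti})\,(t_xA_{ix})_x ,
\]
and make each copy the only piece of one new bundle. These removals can all be made together, because the tests add up to at most $1$ at every point. We have $|K|=\theta_t/R(t)^2$, so the new bundles have no slack. Since $\lfloor o/\theta\rfloor\theta\ge(o-\theta)_+$, the value $\Gamma$ grows by at least the first sum in $\Psi_v(v^*)$.

It remains to check (W2). From $K\le t$ and $|K|\ge\delta|t|$ we get $t/|t|\ge\delta K/|K|$. So the $B^2$ draws can be coupled to be independent draws from $K/|K|$ with probability $\delta^{B^2}$. That distribution is supported within $R(t)$ of $\mu_i$. By Markov's inequality the average is then within $2R(t)/B$ of $\ctr(K)$ with probability at least $3/4$. There are at most $N/\delta$ new bundles, and their draws are independent.
\end{proof}

Call a trial \emph{successful} if the event of Lemma~\ref{sample} holds, all guesses are right, every selected point is good, and every refinement has the outcome of Lemma~\ref{refine}.

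\begin{lemma}\label{time}
For the right $\Lambda$, a trial is successful with probability $2^{-O_\eps(k)}$. A successful trial takes time $2^{O_\eps(k)}(nd)^{O(1)}$ and rounds a good point $v$ with $\Psi_v(v^*)\le2\delta W$.
\end{lemma}
\begin{proof}
We count the possibilities for the initial guesses. The shift has $O_\eps(1)$ values. The anchors form a multiset of size $k$ from $O_\eps(k)$ objects, which gives $2^{O_\eps(k)}$ possibilities.

At level $h$, the balls of radius $4R_h$ around the heads are disjoint. So the numbers $n_i$ of all heads add up to at most $N_0$. Each member of a group has a value $n_i$ no larger than that of its head. The centers guessed in the discarded groups therefore have at most $\prod_{\text{heads}}n_i^{qs}\le2^{qsN_0}$ possibilities.

There are at most $2^k$ choices of the large clusters. By \eqref{eq:shift}, the core sizes are described by at most $k$ nonnegative integers with sum $O(B^2k)$. Likewise, the initial bundle sizes are described by $N_0$ nonnegative integers with sum $O(B^2N_0)$. Both have $2^{O_\eps(k)}$ possibilities.

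By (W1), (W3) and \eqref{eq:W}, we always have $0\le\Gamma\le2W$. So there are at most $2/\delta$ refinements, and the number of bundles stays $O_\eps(k)$. Lemmas~\ref{sample}, \ref{descent} and~\ref{refine} now give the probability. All steps other than those of Lemma~\ref{descent} take time polynomial in the size of the input and of $\mathcal P$.
\end{proof}

\subsection{Performance Analysis}

Fix a successful trial up to the moment when it rounds $v$. Expectations refer to the rounding alone. We call a quantity \emph{negligible} if it is at most $C\delta^{1/4}\Lambda$, where $C$ may depend on $\eps$ and $B$ but not on $\delta$. Only a fixed number of such quantities occur, and we choose $\delta$ so that each is at most $\eps^2\Lambda$.

\begin{lemma}\label{value}
We have $\Phi(v)\le(2-\gamma)\OPT+O(\eps\Lambda)$ and $\Psi_v(v)=O(\sqrt\delta\,\Lambda)$. Moreover,
\[
H:=\sum_{i,j}R(j)^2M_jp_{ij}^2=O(\sqrt\delta\,W).
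\]
\end{lemma}
\begin{proof}
By \eqref{eq:ctr}, \eqref{eq:tri} and (W2), every piece and every $c$ satisfy
\[
\beta_j(K_{ij})+|K_{ij}|\,\|g_j-c\|^2\le(1+\eps)\cost(K_{ij},c)+O(1/\eps)\,|K_{ij}|R(j)^2/B^2 .
\]
Apply this with $c=c_i^*$ and $c=z_i$, using the coefficients $\gamma$ and $1-\gamma$. For active $i$, \eqref{eq:tri} also gives
\[
\cost(L_i^*,z_i)\le(1+\eps)\cost(L_i^*,c_i^*)+O(1/\eps)|L_i^*|R(i)^2,
\]
while $z_i=c_i^*$ for frozen $i$. The error terms add up to $O(\eps\Lambda)$ by \eqref{eq:shift} and \eqref{eq:res}. Subadditivity of $\beta_j$ and \eqref{eq:anchors} yield
\[
\Phi(v^*)\le(1+\eps)\sum_i\bigl(\gamma\cost(X_i^*,c_i^*)+(1-\gamma)\cost(X_i^*,z_i)\bigr)+O(\eps\Lambda)\le(2-\gamma)\OPT+O(\eps\Lambda).
\]
Since $v$ is good, $\Phi(v)+\delta^{-1/2}\Psi_v(v)\le\Phi(v^*)+2\sqrt\delta\,W+2\eps\Lambda$. This proves the first two claims.

If $t$ is the test (T1) of cluster $i$, then
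\[
R(i)^2\sum_xp_{ix}^2=\sum_cR(t)^2\sum_xt_xp_{icx}\le\theta_t+\sum_c\Bigl(R(t)^2\sum_xt_xp_{icx}-\theta_t\lambda_{ic}\Bigr)_+ .
\]
Among bundles, the pairs with $p_{ij}<\delta$ contribute at most $\delta W$ to $H$. The other pairs contribute at most the second sum in $\Psi_v(v)$. By \eqref{eq:theta}, $H\le3\delta W+\Psi_v(v)$.
\end{proof}

We next record the basic properties of Step~1. For fixed $\tau$,
\[
\E\bigl[1-C_{lj}\mathbf 1_{\tau_l<\tau}\bigr]=1-\int_0^\tau p_{lj}e^{-rp_{lj}}\,dr=e^{-\tau p_{lj}} .
\]
By independence,
\begin{equation}\label{eq:mean}
\E[T_{ij}\mid c_i,\tau_i]=\alpha_iP_{ij},\qquad\E[V_i\mid c_i,\tau_i]=1-\alpha_i,\qquad\E\rho_j=1 .
\end{equation}
A telescoping sum shows that $\sum_iT_{ij}\le1$, so $0\le\rho_j\le1/(1-\sigma a_j)\le e$. Also $T_{ij}\le P_{ij}$ and $\sum_jM_jP_{ij}=\ell_i\le u$, so $V_i\in[0,1]$.

Setting the request $P_{lj}$ to zero removes $T_{lj}\le P_{lj}$ and removes the factor $1-C_{lj}$ from all later grants. Now replace $(P_l,\tau_l)$ by any $(P_l',\tau_l')$ with entries in $[0,1]$, and write $\partial_l$ for the resulting change. Passing through the zero request gives
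\begin{equation}\label{eq:sens}
\begin{gathered}
\sum_i|\partial_lT_{ij}|\le2(P_{lj}+P'_{lj}),\qquad|\partial_l\rho_j|\le6(P_{lj}+P'_{lj}),\\
|\partial_lT_{ij}|\le P_{ij}(P_{lj}+P'_{lj})\quad(i\ne l).
\end{gathered}
\end{equation}
When the replacement is an independent copy, the Efron--Stein inequality \cite[Theorem~3.1]{blm} states that $\E\|\Xi-\E\Xi\|^2\le\frac12\sum_l\E\|\partial_l\Xi\|^2$ for any bounded function $\Xi$ of the draws. For vector-valued $\Xi$ it is applied to each coordinate.

\begin{lemma}\label{conc}
Let $U_j=\sum_iV_ip_{ij}$, and let $\psi_{ij}$ and $\psi_{tx}$ be fixed vectors of norm $O(1)$. The following are negligible:
\begin{enumerate}
\item[(a)] $\sum_jR(j)^2M_j\,\E|U_j-\E U_j|$;
\item[(b)] $\sum_{i\text{ large}}R(i)^2\,\E\bigl\|\sum_jM_jp_{ij}(\rho_j-1)\psi_{ij}\bigr\|$;
\item[(c)] $\sum_tR(t)^2\,\E\bigl\|\sum_xt_x(\rho_x-1)\psi_{tx}\bigr\|$.
\end{enumerate}
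\end{lemma}
\begin{proof}
(a) Tight clusters have $\ell_i\ge u/B^2$, and for the others $V_i$ depends only on $\tau_i$. So the first bound in \eqref{eq:sens} gives $\sum_i|\partial_lV_i|\le4B^2+1$. For tight $i$, the last bound gives
\[
\sum_l\E|\partial_lV_i|\le1+\ell_i^{-1}\sum_jM_jp_{ij}\cdot2a_j\le3 ,
\]
and the bound $3$ holds trivially for the other clusters. By Efron--Stein and Cauchy--Schwarz,
\[
\operatorname{Var}U_j\le\frac12\sum_l\E\Bigl[\Bigl(\sum_i|\partial_lV_i|\Bigr)\Bigl(\sum_ip_{ij}^2|\partial_lV_i|\Bigr)\Bigr]=O(B^2)\sum_ip_{ij}^2 .
\]
A second use of Cauchy--Schwarz, with \eqref{eq:W}, bounds (a) by $O(B\sqrt{WH})$.

(b) The vector for cluster $i$ has mean zero. By Efron--Stein and \eqref{eq:sens}, its second moment is at most a constant times
\[
\sum_l\E\Bigl(\sum_jM_jp_{ij}P_{lj}\Bigr)^2\le\sum_l\ell_l\sum_jM_jp_{ij}^2p_{lj}\le u\sum_jM_jp_{ij}^2 .
\]
Since $\sum_{i\text{ large}}uR(i)^2\le10W$, the sum (b) is $O(\sqrt{WH})$.

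(c) Fix $t$, and put $\Xi=R(t)^2\sum_xt_x\rho_x\psi_{tx}$ and $o_l=R(t)^2\sum_xt_xP_{lx}$. Then $\sum_l\E o_l\le W_t$. The quantity $\Psi^t=\sum_l\E(o_l-\theta_t)_+$ is exactly the contribution of $t$ to $\Psi_v(v)$. Let $\Xi'$ be the value of $\Xi$ after every request $P_l$ with $o_l>2\theta_t$ has been set to zero. By \eqref{eq:sens},
\[
\E\|\Xi-\Xi'\|=O(1)\sum_l\E\bigl[o_l\mathbf 1_{o_l>2\theta_t}\bigr]=O(\Psi^t).
\]
The truncated requests are still independent, so Efron--Stein gives
\[
\E\|\Xi'-\E\Xi'\|^2=O(1)\sum_l\E\bigl[o_l^2\mathbf 1_{o_l\le2\theta_t}\bigr]=O(\theta_tW_t).
\]
Hence $\E\|\Xi-\E\Xi\|=O(\Psi^t+\sqrt{\theta_tW_t})$. By \eqref{eq:theta}, the sum over $t$ is $O(\Psi_v(v)+\sqrt\delta\,W)$.

By Lemma~\ref{value}, all three bounds are negligible.
\end{proof}

\begin{lemma}\label{partial}
The supplies in Step~3 are nonnegative. In the partial solution every load is at most $u$, small clusters have load at most $u/2$, and large clusters have load at least $u/B^2$. The unassigned mass has expected weight $O(\eps^2\Lambda)$.
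\end{lemma}
\begin{proof}
After Step~2, the residues and contents use at most $(1-a_x)\max\{1,\rho_x\}\le1$ of a contested point $x$. At other points nothing changes and the supply is zero. So all supplies are nonnegative. The load bounds follow from (P4), from the scaling of large rows, and from $\sum_jM_jQ_{ij}\le(1+e)\ell_i\le4\ell_i$.

For a contested point $x$, let $\eta_x$ be the part of $1-a_x$ that lies in no test of type (T2) or (T3). It belongs to contents of bundles of higher level, or to residues whose anchor is at distance at least $R(x)/(2\eps)$ from $x$. By (P1) and (P3), the contents of a level have total mass at most the sum of the core sizes of that level. So \eqref{eq:shift} and Lemma~\ref{value} give
\[
\sum_xR(x)^2\eta_x\le\sum_{j\text{ bundle}}|b_j|\frac{R(j)^2}{B^2}+4\eps^2\sum_i\cost(L_i,z_i)=O(\eps^2\Lambda).
\]
For a bundle put $\eta_j=1-a_j$. By (P5), the amounts $M_j\eta_j$ have total weight at most $\eps^2\Lambda$.

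We have $\sum_iQ_{ij}=1-(1-\sigma a_j)\rho_j+U_j\rho_j$ and $\E U_j=(1-\sigma)a_j$. For every bundle and every contested point this gives
\[
\sum_iQ_{ij}-\kappa_j=\rho_j(U_j-\E U_j)+\eta_j(1-\rho_j)+\sum_t(\tilde t_j-t_j\rho_j).
\]
The last sum is over the tests of types (T2) and (T3), and is absent for bundles. By Lemma~\ref{conc}(a), the bounds on $\eta$, and Lemma~\ref{conc}(c) with $\psi=1$,
\[
\sum_jR(j)^2M_j\,\E\Bigl|\sum_iQ_{ij}-\kappa_j\Bigr|=O(\eps^2\Lambda).
\]
This bounds the expected weight that is unassigned after the columns have been scaled.

Scaling a large row releases at most $(\sum_jM_jQ_{ij}-\ell_i)_+$ more. For a tight cluster,
\[
\sum_jM_jQ_{ij}-\ell_i=V_i\sum_jM_jp_{ij}(\rho_j-1),
\]
so the expected weight released is negligible by Lemma~\ref{conc}(b). Any other large cluster releases at most $4u/B^2\le40|X_i^*|/B^2$. By \eqref{eq:shift}, these amounts have total weight $O(\eps^2\Lambda)$.
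\end{proof}

The next lemma is where the constant $\gamma$ arises.

\begin{lemma}\label{costlem}
With the centers $\hat c_i$, the partial solution has expected cost at most $\Phi(v)+O(\eps\Lambda)$.
\end{lemma}
\begin{proof}
By \eqref{eq:ctr} and \eqref{eq:tri}, $\cost(b,c)\le\beta_j(b)+(1+\eps)|b|\,\|g_j-c\|^2$ for all $b$ and $c$. Since $\beta_j$ is homogeneous and $\tilde Q\le Q$, the cost is at most
\begin{equation}\label{eq:three}
\sum_i\cost(\tilde L_i,\hat c_i)+\sum_{j\text{ bundle}}\beta_j(\tilde b_j)+(1+\eps)\sum_{i,j}(f_{ij}+M_jQ_{ij})\|g_j-\hat c_i\|^2 .
\end{equation}
We compare these three sums with those of $\Phi(v)$. As $\Phi(v)=O(\Lambda)$, a factor $1+O(\eps)$ costs only $O(\eps\Lambda)$.

\emph{Residues.} By \eqref{eq:tri} and (P5), replacing $\hat c_i$ by $z_i$ costs a factor $1+\eps$ and an additive $O(\eps\Lambda)$. Consider a test $t$ of type (T3) with net point $y$. All contributing anchors are within $R(t)/B$ of $y$. Apply \eqref{eq:tri} to move them to $y$ in the cost of $\tilde t$, and again to move them back in the cost of $t$. This costs a factor $(1+\eps)^2$ and an additive $O(W_t/(\eps B^2))$, and the additive terms sum to $O(\eps\Lambda)$ by \eqref{eq:shift}. Between the two moves we use
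\[
\E\cost(\tilde t,y)\le\cost(t,y)+\eps^{-2}R(t)^2\,\E\|\tilde t-t\rho\|_1 ,
\]
which holds because $\E\rho_x=1$. The last terms have a negligible sum by Lemma~\ref{conc}(c).

\emph{Contents.} The masses $b_j$ and $\tilde b_j$ have the same total, lie within $3R(j)$ of $g_j$, and differ by $\tilde t-t$, where $t$ is the test of $j$. Therefore
\[
\beta_j(\tilde b_j)-\beta_j(b_j)\le\sum_x(\tilde t_x-t_x)\|x-g_j\|^2+\frac{6R(j)}{\eps}\Bigl\|\sum_x(\tilde t_x-t_x)(x-g_j)\Bigr\| .
\]
Write $\tilde t-t=(\tilde t-t\rho)+(t\rho-t)$, and apply Lemma~\ref{conc}(c) with
\[
\psi_{tx}=\bigl(1,\ (x-g_j)/R(j),\ \|x-g_j\|^2/R(j)^2\bigr).
\]
The expected total increase is negligible.

\emph{Requests.} Write $Q_{ij}=Q^0_{ij}+V_ip_{ij}(\rho_j-1)$, where $Q^0_{ij}=T_{ij}+V_ip_{ij}$. We first show that the second term contributes a negligible amount. The number $\|g_j-\hat c_i\|^2$ is the inner product of
\[
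\psi_{ij}=\bigl(1,\ (g_j-z_i)/R(i),\ \|g_j-z_i\|^2/R(i)^2\bigr)
\]
with a vector of norm $O(R(i)^2)$ that does not depend on $j$. Also $\|\psi_{ij}\|=O(1)$ whenever $p_{ij}>0$. So Lemma~\ref{conc}(b) covers the tight clusters. For any other cluster, $V_i$ and $\hat c_i$ are determined by $(c_i,\tau_i)$, and \eqref{eq:sens} gives
\[
\bigl|\E[\rho_j\mid c_i,\tau_i]-1\bigr|\le6(P_{ij}+p_{ij}).
\]
These clusters contribute $O(H)$ in expectation.

It remains to treat $Q^0$. Fix $i$ and drop it from the notation. Let $\nu_c$ be the mass that places $f_{ij}+M_jP_{ij}$ at $g_j$ when $c$ is drawn. Then $|\nu_c|=|\nu|=m$ and $\E\nu_c=\nu$. By \eqref{eq:mean}, the mass $(f_{ij}+M_jQ^0_{ij})_j$ has conditional mean $\alpha\nu_c+(1-\alpha)\nu$ given $(c,\tau)$. The center is $\hat c=\bar z+\alpha(c-\bar z)$. Expanding squares around the centroid $\bar z$ of $\nu$ gives
\[
\cost\bigl(\alpha\nu_c+(1-\alpha)\nu,\hat c\bigr)=\alpha\cost(\nu_c,\bar z)+(1-\alpha)\cost(\nu,\bar z)+\alpha^2\bigl(\cost(\nu_c,c)-\cost(\nu_c,\bar z)\bigr).
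\]
The variables $\alpha$ and $c$ are independent, and $\E\alpha^2=\gamma$. So the expectation is
\[
\gamma\,\E\cost(\nu_c,c)+(1-\gamma)\cost(\nu,\bar z)\le\gamma\,\E\cost(\nu_c,c)+(1-\gamma)\cost(\nu,z_i).
\]
The right side is the contribution of $i$ to the third sum of $\Phi(v)$.
\end{proof}

The unassigned mass is small, but the free capacity may be far from it. Since all capacities are equal, a center can be closed in one group and reopened in another. Only remainders modulo $u$ then have to travel, and groups of at least $s$ clusters can pay for them.

\begin{lemma}\label{repair}
Suppose that the partial solution has cost $\Upsilon$ and that its unassigned mass has weight $D$. In polynomial time it can be turned into a fractional solution of cost at most $(1+\eps)\Upsilon+O(D/\eps)+O(\eps\Lambda)$.
\end{lemma}
\begin{proof}
\emph{Components.} Call two groups of level $h$ adjacent if their heads are within $3R_h/\eps$. Attach each resource with $a_j>0$ to the group of some cluster with $p_{ij}>0$. The other resources have no supply. If $p_{ij}>0$, then $g_j$ is within $12R_h$ of the head of the group of $i$. Hence a resource lies in the same connected component as all clusters that request it. The support of a test has diameter at most $2R_h/\eps$, so all its points also lie in one component.

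Fix a component with $k'$ clusters, and write $R=R_h$. Step~2 preserves the total of every test. So, summing over the component,
\[
\sum_jM_j\kappa_j=\sum_jM_ja_j=\sum_i\ell_i .
\]
The loads and the unassigned mass of the component therefore add up to
\begin{equation}\label{eq:cons}
\sum_i(m_i+|L_i|)\le u\bigl(k'-0.9\cdot\#\{\text{small clusters in the component}\}\bigr).
\end{equation}

Give each group $G$ a \emph{pool}, initially the unassigned mass of the resources attached to it. Let $e_G$ be its amount. This mass and the centers of $G$ are within $15R$ of the head. Call $G$ \emph{full} if at least half of its clusters are large. By Lemma~\ref{partial}, the clusters of a full group carry at least $su/(2B^2)\ge u$ in total. Any other group has free capacity at least $su/4\ge u$. Let $\varphi$ be the number of full groups in the component, and $\varphi'$ the number of other groups.

\emph{Passing remainders.} The vertices of a connected graph can be ordered in polynomial time so that consecutive ones are at graph distance at most $3$ \cite{karaganis}. Order the groups in this way, so that consecutive heads are within $9R/\eps$. The \emph{total} of a group is the sum of its loads and its pool. Go through each maximal run of consecutive full groups from left to right. Each group of the run except the last passes less than $u$ mass to the pool of the next group, so that its own total becomes a multiple of $u$. It takes this mass from its own clusters, which is possible because they carry at least $u$.

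Let $k_G$ be the resulting total of $G$ divided by $u$ and rounded up. We claim that $\sum_Gk_G\le k'$. If $\varphi'=0$, only the last total needs rounding, and the claim follows from \eqref{eq:cons}. Otherwise at most $2\varphi'+1$ totals need rounding, and there are at least $s\varphi'/2$ small clusters. Then \eqref{eq:cons} gives
\[
\sum_Gk_G\le k'-0.45s\varphi'+2\varphi'+1\le k' .
\]

\emph{Moving centers.} A group with $k_G>|G|$ opens $k_G-|G|$ new centers at its head. This number is at most $e_G/u+2$ for a full group. For any other group it is at most $e_G/u$, since that group has received no mass and has free capacity at least $u$. By the claim, we can close equally many centers in other groups while leaving each group at least $k_G$ centers. The mass of a closed center goes to the pool of its group. Finally, distribute each pool over the free capacity of its group. The number of centers is unchanged, and all loads are at most $u$.

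\emph{Cost.} Regard unassigned mass as served, at no cost, by a center at its own position. Mass at most $2\sum_Ge_G+2u\varphi$ changes center within a group, over a distance $O(R)$. Mass at most $u\varphi$ changes to a center of the next group, over a distance $O(R/\eps)$. No other mass changes center.

Each full group contains at least $s/2$ clusters with $|X_i^*|>u/10$. So by \eqref{eq:W}, the sum of $u\varphi R^2$ over all components of all levels is at most $20W/s\le20\eps^4\Lambda$. The squared distances between old and new centers, summed over all mass, are thus $O(D+\eps^2\Lambda)$. Inequality \eqref{eq:tri} completes the proof.
\end{proof}

Combining the lemmas gives our result.

\begin{theorem}\label{main}
For every $\eps>0$, Algorithm~\ref{alg}, run with a sufficiently small constant multiple of $\min\{\eps,1\}$, takes time $2^{O_\eps(k)}(nd)^{O(1)}$. It always returns a partition of $X$ into at most $k$ clusters of at most $u$ points each. With probability at least $2/3$, the cost of this partition is at most
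\[
\Bigl(\frac{3+e^{-2}}{2}+\eps\Bigr)\OPT .
\]
\end{theorem}
\begin{proof}
Every recorded partition is feasible. Consider a successful trial with the right $\Lambda$. By Lemmas~\ref{partial}, \ref{costlem}, \ref{repair} and~\ref{flow}, its partition has expected cost at most $(1+\eps)\Phi(v)+O(\eps\Lambda)$. By Lemma~\ref{value} and $\Lambda\le2\OPT$, this is at most $(2-\gamma+O(\eps))\OPT$. By Markov's inequality, the cost is within a factor $1+\eps$ of this bound with probability at least $\eps/2$.

By Lemma~\ref{time}, some trial among $2^{O_\eps(k)}$ has this outcome with probability at least $2/3$, and the total time is as stated. Finally, $2-\gamma=(3+e^{-2})/2$, and rescaling $\eps$ removes the absolute constant.
\end{proof}

\section{Conclusion and future work}

Hard-capacitated $k$-means can be approximated within $1.57$ in time single-exponential in $k$, in any dimension and with both constraints respected. Apart from terms of order $\eps$, the ratio has two sources: the factor $2$ of a single anchor, and the second moment $\gamma$ in Lemma~\ref{costlem}. A rounding that lets a cluster draw several proposals might recover more of the gap, provided that its loads stay concentrated. We do not know the best ratio attainable in single-exponential time. It also remains to derandomize the algorithm, to reduce its dependence on $\eps$, and to handle nonuniform capacities. Equal capacities are used when the anchors are guessed as a multiset, in the concentration bounds, and when centers are moved between groups.

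\begin{thebibliography}{99}\small
\bibitem{adamczyk} M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, M. W{\l}odarczyk. Constant-factor FPT approximation for capacitated $k$-median. ESA 2019.
\bibitem{anand} A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.
\bibitem{av} D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.
\bibitem{acks} P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.
\bibitem{bjk} A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. Theory Comput. Syst. 62, 2018.
\bibitem{bgi} S. Bhore, A. Gadekar, T. Inamdar. Clustering under constraints: efficient parameterized approximation schemes. arXiv:2504.06980, 2025.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
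\bibitem{cmd} K. Cheng, G. Mo, H. Ding. Constant-factor approximation for capacitated clustering in low dimension with $(1+\eps)k$ centers. arXiv:2610.40625, 2026.
\bibitem{ca} V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. SODA 2020.
\bibitem{cgkll} V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.
\bibitem{cl} V. Cohen-Addad, J. Li. On the fixed-parameter tractability of capacitated clustering. ICALP 2019.
\bibitem{dx} H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. SODA 2015.
\bibitem{fms} D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for $k$-means clustering based on weak coresets. SoCG 2007.
\bibitem{gonzalez} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38, 1985.
\bibitem{gjk} D. Goyal, R. Jaiswal, A. Kumar. Streaming PTAS for constrained $k$-means. arXiv:1909.07511, 2019.
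\bibitem{iki} M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
\bibitem{kanungo} T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, A. Y. Wu. A local search approximation algorithm for $k$-means clustering. Comput. Geom. 28, 2004.
\bibitem{karaganis} J. J. Karaganis. On the cube of a graph. Canad. Math. Bull. 11, 1968.
\bibitem{km} Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.
\bibitem{ks} S. Khuller, Y. J. Sussmann. The capacitated $k$-center problem. SIAM J. Discrete Math. 13, 2000.
\bibitem{ktk} M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20, 1980.
\bibitem{ls} E. Lee, S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. ESA 2018.
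\bibitem{li} S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. ACM Trans. Algorithms 13, 2017.
\bibitem{xu} Y. Xu, R. H. M\"ohring, D. Xu, Y. Zhang, Y. Zou. A constant FPT approximation algorithm for hard-capacitated $k$-means. arXiv:1901.04628, 2019.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\end{thebibliography}

\end{document}
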